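# Defending constrained linear systems with detuned saturating or quantising actuators: an entropy analysis

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper considers an unstable, state-constrained, discrete-time linear system whose control channel is shared with an attacker. The actuators saturate or quantise, and the attacker's share lies in a range where the game reduces to a choice among finitely many actuator levels. We give a criterion for the state to be kept within its constraints from an open set of initial states. For each group of actuators, it compares the entropy of the safe level sequences with the expansion rate of the modes that only this group can reach. A strict surplus makes the attack defendable for almost every sufficiently small, known, time-varying detuning of the actuator gains. A strict deficit makes it undefendable for every such detuning. The order and the number of inputs are arbitrary, but no eigenvalue may lie on the unit circle, and no ratio of distinct unstable eigenvalues may be a root of unity. Outside exceptional cases, the criterion gives the exact critical size of the constraint set, and the exact critical share when the actuator characteristic may be designed.

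## 1. Introduction

A basic question in the security of control systems is whether a given attack can be withstood by any controller at all. Trodden, Maestre and Ishii (2019) posed it for a constrained linear system in which an attacker owns a proportion $\alpha$ of the input set. They showed, among other bounds, that a real dominant eigenvalue $\rho_A\ge1$ makes every $\alpha>1/(1+\rho_A)$ undefendable. Trodden et al. (2025) extended the method to general spectra. These conditions are sufficient for undefendability, and say nothing when they fail.

In this paper we obtain matching necessary and sufficient conditions when the corrupted signal passes through a saturation or a quantiser. The defender can then erase the injection, for instance by driving the actuator hard into saturation, even if the injection is many times the actuator's linear range. The price is that only finitely many input values remain. The problem is whether these suffice to hold an unstable system inside a given set.

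The answer is given by the sign of one number, the *entropy margin*. Theorem 1 states that a positive margin gives an open set of defendable states once the actuator gains are detuned in a typical way, however slightly. The detuning may be periodic, and must be known to the defender. With a negative margin, the volume of the states that survive $T$ steps decays exponentially. The theorem requires a generic condition on the eigenvalues (Assumption 2). An example shows that the detuning cannot be omitted. We do not determine the critical share for the purely linear actuator of Trodden et al. (2019).

Entropy bounds are familiar from data-rate theorems and invariance entropy (Nair et al., 2007; Colonius and Kawan, 2009), including versions with several channels (Matveev and Savkin, 2009). Our converse builds on their volume argument. Their constructions choose the control values freely, whereas here the values are prescribed and interact with the state constraints.

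The closest work is in fractal geometry. When all modes are unstable, the states that can be kept bounded form a self-affine set. Let $M$ be the product of the eigenvalue moduli. For one two-level input with fixed gain and no state constraints, $M\le2$ is necessary for this set to have interior, and Hare and Sidorov (2015) proved that $M\le2^{1/n}$ suffices in dimension $n$. For $q$ generic input vectors and $\|A^{-1}\|<1/2$, Feng and Feng (2022) proved that $M<\sqrt q$ suffices, and conjectured that $M<q$ does. Sharp thresholds are known on the line when the pieces of the set are perturbed independently (Moreira and Yoccoz, 2001; Takahashi, 2017; Dekking et al., 2023). With one random error per step, Peres et al. (2006) obtained positive measure on the line. We obtain interior at the sharp threshold in every dimension, with state constraints, using one random number per actuator and step. Since our gains vary in time, this does not settle the conjecture of Feng and Feng.

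*Notation:* $\oplus$ and $\ominus$ are the Minkowski sum and difference, and $\mathbb B$ is the closed unit ball of the space under discussion. $|\cdot|$ denotes the norm of a vector, the cardinality of a finite set, or the volume of a region. A PC-set is a compact convex set with the origin in its interior. For $I\subseteq\{1,\dots,m\}$, $u_I$ consists of the components of $u$ indexed by $I$.

## 2. Problem statement

We consider the system
$$x_{k+1}=Ax_k+BG_ku_k,\qquad u_k=\phi(v_k+a_k),\tag{1}$$
with state constraint $x_k\in X\subset\mathbb R^n$. With $U=[-1,1]^m$, the defender selects $v_k\in(1-\alpha)U$ knowing $x_k$. The attacker then selects $a_k\in\alpha U$ knowing both. The characteristic $\phi$ acts on each component, and $G_k=\operatorname{diag}(g_{k,1},\dots,g_{k,m})$ contains the actuator gains.

**Assumption 1.** The pair $(A,B)$ is reachable and $X$ is compact. The actuators are of one of two kinds.

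(a) *Saturating:* $\phi(z)=\max\{-1,\min\{1,z/\sigma\}\}$ and $0<\sigma\le\alpha\le(1-\sigma)/2$. The levels are $\pm1$, and we put $q=2$.

(b) *Quantising:* $\phi$ takes $q\ge2$ distinct levels on $q$ equal subintervals of $[-1,1]$, and $\alpha<1/q$.

In case (a) the attack is $\alpha/\sigma$ times the linear range, and this ratio may be arbitrarily large. We write $\Sigma\subset\mathbb R^m$ for the set of $q^m$ vectors of levels.

An *$\varepsilon$-detuning* is a gain sequence with $|g_{k,i}-1|\le\varepsilon$ for all $k,i$. Both players know the whole sequence in advance. "Almost every" and "fraction" refer to independent, uniformly distributed gains. Our aim is to determine when the defender can keep the state in $X$ for all time.

## 3. Preliminary analysis

Fix the gains. Let $C_T$ be the set of $x_0$ for which some inputs in $\Sigma$ give $x_0,\dots,x_T\in X$, and let $C_\infty=\bigcap_TC_T$.

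**Lemma 1.** Under Assumption 1, the defender can keep the state in $X$ for $T\le\infty$ steps against every attack if, and only if, $x_0\in C_T$.

*Proof.* The defender forces any chosen level by sending $\pm(1-\alpha)$ in case (a), or the centre of a subinterval in case (b). Conversely, the attacker can ensure $u_k\in\Sigma$. This is automatic in case (b), and in case (a) it suffices to add $\alpha$ with the sign of $v_{k,i}$. The case $T=\infty$ follows because $\Sigma$ is finite. ∎

**Definition 1.** The attack set $\alpha U$ is *defendable* if $C_\infty$ has non-empty interior, and *undefendable* if $|C_\infty|=0$.

**Remark 1.** Trodden et al. (2019) ask only that $C_\infty\ne\emptyset$. Here a single unstable periodic orbit would meet that requirement, although no controller could use it in the presence of noise.

## 4. Safe sequences and their entropy

**Assumption 2.** $A$ has an eigenvalue outside the unit circle and none on it. No ratio of two distinct unstable eigenvalues is a root of unity.

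Complex eigenvalues, repeated eigenvalues and Jordan blocks are allowed.

### 4.1 Some known results

Let $\mathcal E$ be the unstable subspace, $\nu=\dim\mathcal E$, $\pi$ the projection onto $\mathcal E$ along the stable subspace, and $F=(A|_{\mathcal E})^{-1}$. We use an inner product in which the two subspaces are orthogonal, and both $F$ and the stable part of $A$ have norm at most $\theta<1$.

For $u\in\Sigma^{\mathbb Z}$, the system with unit gains has exactly one bounded trajectory,
$$\chi_k(u)=\sum_{j\ge1}A^{j-1}(1-\pi)Bu_{k-j}-\sum_{j\ge0}F^{j+1}\pi Bu_{k+j}.\tag{2}$$

**Lemma 2.** Let $x_{k+1}=Ax_k+Bu_k+d_k$ with $|d_k|\le d$ for $k_0\le k<k_1$. Then, for $k_0\le k\le k_1$, the error $e_k=x_k-\chi_k(u)$ satisfies
$$|e_k|\le\theta^{k-k_0}|(1-\pi)e_{k_0}|+\theta^{k_1-k}|\pi e_{k_1}|+\frac{2d}{1-\theta}.$$

This follows by solving the stable part forwards and the unstable part backwards. An $\varepsilon$-detuning corresponds to $d=O(\varepsilon)$.

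Let $b_i$ be the $i$th column of $B$, and $R_i$ the smallest $A$-invariant subspace containing $\pi b_i$. For a set $I$ of actuators, define
$$h_I=\log\Bigl|\det\Bigl(A\text{ on }\mathcal E\Big/\sum_{i\notin I}R_i\Bigr)\Bigr|.$$
This is the expansion rate of the unstable modes that the other actuators cannot reach. It is positive exactly when $\sum_{i\notin I}R_i\ne\mathcal E$. We write $h=h_{\{1,\dots,m\}}$.

**Lemma 3.** Fix any real inputs for the actuators in $I$ at times $0,\dots,T-1$. The states $x_0\in X$ from which some choice of the other inputs gives $x_T\in X$ have volume at most $Ce^{-Th_I}$, where $C$ depends only on $A,B,X$.

Indeed, in the above quotient, $x_0$ lies in a fixed translate of the image of $F^T\pi X$, and $X$ is bounded.

### 4.2 Some new results

For compact $Y\subset\mathbb R^n$, the set of *safe sequences* is
$$\Omega(Y)=\{u\in\Sigma^{\mathbb Z}:\chi_k(u)\in Y\text{ for all }k\}.$$
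For a stationary law $\mu$ on $\Sigma^{\mathbb Z}$, let $H_I(\mu)$ be the Shannon entropy rate of $u_I$.

**Definition 2.** The *entropy margin* of a closed shift-invariant set $\Omega\subseteq\Sigma^{\mathbb Z}$ is
$$\sup_\mu\ \min_{I:\,h_I>0}\bigl(H_I(\mu)-h_I\bigr),$$
where $\mu$ ranges over the ergodic stationary laws on $\Omega$. It is $-\infty$ if $\Omega$ is empty. We write $\Delta(Y)$ for the margin of $\Omega(Y)$.

For one input, the variational principle (Walters, 1982) gives
$$\Delta(Y)=\lim_{T\to\infty}\tfrac1T\log\#\{\text{words of length }T\text{ in }\Omega(Y)\}-h.\tag{3}$$

Call $\mathcal W\subseteq\Sigma^L$ a *code for $Y$* if every two-sided concatenation of its words lies in $\Omega(Y)$. Say that actuator $i$ *separates* two words if the times at which their $i$th components differ include an arithmetic progression of $2\nu$ terms.

**Proposition 1.** Suppose Assumptions 1 and 2 hold, $\Delta(Y)>0$ and $\delta>0$. There exist $\gamma>0$, a code $\mathcal W\subseteq\Sigma^L$ for $Y\oplus\delta\mathbb B$ with $2^me^{-2\gamma L}<1$, and a law $p$ on $\mathcal W$, such that two independent words satisfy
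$$\Pr(\text{no actuator in }I\text{ separates them})\le e^{-L(h_I+2\gamma)}\quad\text{whenever }h_I>0.\tag{4}$$

The unstable component $y_k=\pi x_k$ of (1) obeys
$$y_0=S(u)+F^Ty_T,\qquad S(u)=\sum_{k<T}\sum_ig_{k,i}u_{k,i}F^k\beta_i,\qquad\beta_i=-F\pi b_i.\tag{5}$$
The next result is the central step. It says that codewords can steer every point of some ball into a much smaller ball.

**Proposition 2.** In the setting of Proposition 1, fix $\varepsilon\in(0,1)$ and put
$$T=NL,\qquad r_N=e^{-\gamma T/(2\nu)},\qquad\xi_N=e^{-N^{7/8}}.$$
For all but a fraction $O(N^{-2})$ of the gains in $[1-\varepsilon,1+\varepsilon]^{mT}$, there is $y^\star\in\mathcal E$ such that
$$y^\star+\xi_N\mathbb B\subseteq\bigcup_{u\in\mathcal W^N}\bigl(S(u)+2r_NF^T\mathbb B\bigr).\tag{6}$$

## 5. For which constraints is an attack set defendable?

**Theorem 1.** Suppose Assumptions 1 and 2 hold.

(i) Suppose $\Delta(X\ominus\delta\mathbb B)>0$ for some $\delta>0$, and let $\varepsilon>0$ be sufficiently small. Then the attack set is defendable for almost every $\varepsilon$-detuning. It is also defendable for all but a fraction $O(P^{-2})$ of the $\varepsilon$-detunings of period $P$, by a defence that tolerates sufficiently small additive disturbances.

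(ii) Suppose $\Delta(X\oplus\delta\mathbb B)<0$ for some $\delta>0$, and let $\varepsilon\ge0$ be sufficiently small. Then $|C_T|\to0$ exponentially for every $\varepsilon$-detuning, so the attack set is undefendable.

The two hypotheses typically leave no gap. A *shift of finite type* is a set of sequences defined by forbidding finitely many words. Given $B$ and $\Sigma$, call $A$ *exceptional* if some shift of finite type has margin exactly zero. Assumptions 1 and 2 remain in force in the three corollaries that follow.

**Corollary 1 (critical constraint set).** Let $X$ be a PC-set and $s^\star=\inf\{s>0:\Delta(sX)>0\}$. If $A$ is not exceptional, then conclusion (i) holds for $sX$ whenever $s>s^\star$, and conclusion (ii) holds whenever $s<s^\star$. Only countably many of the matrices $tA$, $t>0$, that satisfy Assumption 2 are exceptional.

For loose constraints the criterion is explicit. Define the largest expansion per actuator,
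$$\Lambda=\max_{I\ne\emptyset}e^{h_I/|I|}.$$
For one input, $\Lambda$ is the product of the moduli of the unstable eigenvalues.

**Corollary 2 (loose constraints).** Let $X$ contain a neighbourhood of $\{\chi_0(u):u\in\Sigma^{\mathbb Z}\}$. Then conclusion (i) holds if $\Lambda<q$, and conclusion (ii) holds if $\Lambda>q$.

**Corollary 3 (critical share).** Let $X$ be any PC-set, and suppose $\Lambda$ is not an integer. If the actuator characteristic may be designed, the critical share is
$$\alpha^\star=1/\lceil\Lambda\rceil .$$
Every $\alpha<\alpha^\star$ is defendable with a memoryless $\lceil\Lambda\rceil$-level quantiser and an arbitrarily small periodic detuning. Every $\alpha\ge\alpha^\star$ is undefendable, even if each actuator applies an arbitrary function of time and of all the values it has received.

**Remark 2.** In case (ii), no initial state can be defended once an additive disturbance from a ball of any radius is present. Its successors would fill a ball of defendable states for the time-shifted detuning. Thus, for small disturbances and typical long-period detunings, Theorem 1 also decides whether any defendable state exists.

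## 6. Illustrative examples

The first three examples use saturating actuators.

*A state constraint.* Let $A=\operatorname{diag}(\lambda_1,\lambda_2)$ with $1<\lambda_1<\lambda_2$, and $B=[1\ \ 1]^\top$. For a large box $X$, the threshold is $\lambda_1\lambda_2=2$. The pairs $(1.3,1.5)$ and $(1.4,1.5)$ have the same spectral radius but lie on opposite sides of it.

Now append two states that store the last two inputs, and constrain their sum to be at most $1$. The safe sequences are those without two consecutive values $+1$. They are counted by the Fibonacci numbers, so by (3) the threshold becomes $\lambda_1\lambda_2=(1+\sqrt5)/2$.

*Groups of actuators.* Let $A=\operatorname{diag}(2.5,1.2)$ and let $X$ be large. If $B$ is the identity, then $\Lambda=2.5$ and the attack is undefendable. If the second column is changed to $[0.1\ \ 1]^\top$, then $h_{\{1\}}=0$, $h_{\{2\}}=\log1.2$ and $h=\log3$. Hence $\Lambda=\sqrt3$, and the attack is defendable after detuning.

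*Detuning is needed.* Let $x_{k+1}=\lambda x_k+g_{k,1}u_{k,1}+g_{k,2}u_{k,2}$ with $3<\lambda<4$ and $X=[-1,1]$. The margin is $\log(4/\lambda)>0$. With unit gains, however, the total input takes only three values, so $|C_T|\le2(3/\lambda)^T\to0$.

*The critical share.* The unstable example of Trodden et al. (2019) has one input and eigenvalues of about $2.468$ and $0.932$. With a linear actuator, their bound excludes shares above about $0.288$. With a designed characteristic, Corollary 3 gives exactly $1/3$.

## 7. Discussion

The proof of Proposition 2 has two parts. A second-moment estimate, in the spirit of Peres et al. (2006), shows that the steerable states fill a region apart from holes of very small volume. The holes are then removed using a vanishing proportion of the time steps, which supply random subset sums as in Erdős and Rényi (1965). Each such step doubles the number of translates, and the uncovered volume falls doubly exponentially. The repair therefore costs no entropy in the limit, which is why the threshold is sharp.

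The result has three limitations.

1. It is an existence result. The defended set and the tolerated disturbance may be very small, and the period may be long.
2. It excludes eigenvalues on the unit circle, and so the double integrator.
3. Outside Corollary 2, the margin may be costly to evaluate. For one input, truncating (2) gives shifts of finite type whose entropies are logarithms of Perron eigenvalues. These bracket the margin as in Appendix D, but their size grows exponentially with the truncation length.

## 8. Conclusions and future work

For saturating or quantising actuators, under a generic spectral assumption and a typical small detuning, defendability is decided by whether the safe level sequences carry more entropy than the unstable modes generate. The constraints enter only through the set of safe sequences. Natural next steps are quantitative bounds on the defended set, marginally stable modes, and output feedback.

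## Appendix A. Proof of Proposition 1

The construction follows the idea of Katok's (1980) horseshoes.

**Lemma A.1.** For compact $Y$ and $\delta>0$, there exist $K$ and $\varepsilon_0>0$ with the following property. Let $\mathcal W\subseteq\Sigma^L$ with $L\ge K$. Suppose each word extends to an input on $[-K,L+K)$ that keeps some trajectory in $Y$ under some $\varepsilon_0$-detuning. Suppose all these inputs show one and the same pattern on $[-K,K)$ and on $[L-K,L+K)$. Then $\mathcal W$ is a code for $Y\oplus\delta\mathbb B$.

*Proof.* In any concatenation $u$, a word and the $K$ symbols on either side of it reproduce its extension. Apply Lemma 2 on this window. The errors at its ends are bounded, since $Y$ and $\chi$ are. During the word, $\chi_k(u)$ is therefore within $O(\theta^K+\varepsilon_0)$ of $Y$. ∎

Choose $\gamma>0$ and an ergodic $\mu$ on $\Omega(Y)$ with $H_I(\mu)\ge h_I+4\gamma$ whenever $h_I>0$. Choose a pattern on $[-K,K)$ of probability $c>0$. By the ergodic theorem, for infinitely many $L$ it occurs around both $0$ and $L$ with probability at least $c^2/2$.

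Apply the Shannon–McMillan–Breiman theorem to each $u_I$ with $h_I>0$. With probability tending to one, each of the observed words $u_{I,[0,L)}$ has probability at most $e^{-L(h_I+3\gamma)}$.

For suitable large $L$, both events hold together with probability at least $c^2/4$. Let $p$ be the law of $u_{[0,L)}$ conditioned on them, and $\mathcal W$ its support. By Lemma A.1, $\mathcal W$ is a code for $Y\oplus\delta\mathbb B$. Under $p$, each value of $w_I$ has probability at most $4c^{-2}e^{-L(h_I+3\gamma)}$.

By Szemerédi's (1975) theorem, a subset of $\{0,\dots,L-1\}$ with no progression of $2\nu$ terms has $o(L)$ elements. So only $e^{o(L)}$ values of $w_I$ are separated from a given word by no actuator in $I$. Taking $L$ large gives (4) and $2^me^{-2\gamma L}<1$. ∎

## Appendix B. Proof of Proposition 2

We work in $\mathcal E$ with $N$ large. The positive constants $c,C$ may change from line to line, but do not depend on $N$. Norms of functions are $L^2$ norms. Time is divided into blocks $0,\dots,N-1$ of length $L$.

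**Step 1: progressions span.** We claim that the vectors $F^k\beta_i$ span $R_i$ when $k$ runs through any progression of $\nu$ terms.

Let $s$ be its difference. By Assumption 2, $z\mapsto z^s$ is injective on the spectrum of $F$, with non-zero derivative. The holomorphic functional calculus then shows that $F$ is a polynomial in $F^s$. So $F$ and $F^s$ have the same cyclic subspaces, and the claim follows from the Cayley–Hamilton theorem.

By (4) and $2^me^{-2\gamma L}<1$, there are words $w^0,w^1\in\mathcal W$ for which the set $I$ of non-separating actuators has $h_I=0$. The vectors $F^k\beta_i$ at the positions where these two words differ therefore span $\mathcal E$.

**Step 2: reserved blocks.** Put $J=\lceil N^{1/4}\rceil$, and reserve the blocks $\lceil\sqrt N\rceil+j$ for $1\le j\le J$. In the $j$th reserved block we use only $w^{\omega_j}$, where $\omega\in\{0,1\}^J$. Then
$$S(u)=S^\circ(u)+z_0+z_\omega,\qquad z_\omega=\sum_{j=1}^J\omega_jz_j .$$
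Here $S^\circ$ collects the unreserved blocks, $z_0$ is the contribution of $w^0$ in all reserved blocks, and $z_j$ is the change caused by using $w^1$ in the $j$th one.

The vectors $z_1,\dots,z_J$ depend on disjoint sets of gains, none of which enters $S^\circ$. By Step 1, each has a density bounded by $e^{C\sqrt N}$. All the sums above are bounded by $C$.

Put $Q=r_NF^T\mathbb B$, so that $|Q|=cr_N^\nu e^{-Th}$. Draw the unreserved words independently from $p$. For fixed gains, define the probability density
$$f(y)=|Q|^{-1}\Pr\nolimits_u\bigl(y\in S^\circ(u)+Q\bigr).$$

**Step 3: second moments.** We show that, on average over the gains,
$$\mathbb E\|f\|^2\le CN^m,\qquad\mathbb E\|f(\cdot+z)-f\|^2\le e^{-cN^{3/4}}+e^{CN^{3/4}}|z|.\tag{B.1}$$

Let $u,u'$ be independent samples and $D=S^\circ(u)-S^\circ(u')$. The function $\kappa(y)=|Q\cap(Q+y)|/|Q|^2$ is a probability density, supported on $2Q$ and bounded by $1/|Q|$. It satisfies
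$$\mathbb E\|f\|^2=\mathbb E\kappa(D),\qquad\mathbb E\|f(\cdot+z)-f\|^2=2\,\mathbb E[\kappa(D)-\kappa(D+z)].$$

Let $\tau_i$ be the first unreserved block in which actuator $i$ separates $u$ and $u'$, with $\tau_i=N$ if there is none. For $-1\le t<N$, put
$$I_t=\{i:\tau_i>t\},\qquad V_t=\sum_{i\notin I_t}R_i,\qquad\eta_t=h_{I_t}.$$
Let $V=V_{N-1}$ and $\Theta=L\sum_{t=0}^{N-1}\eta_t$. Let $t^\star$ be the number of $t\in\{0,\dots,N-1\}$ with $V_t\ne\mathcal E$. For $t\ge0$, we have $\eta_t>0$ exactly when $t<t^\star$.

Apply (4) independently in each unreserved block $t<t^\star$. At most $Jt^\star/\sqrt N$ of the blocks $t<t^\star$ are reserved, and $(h+2\gamma)J/\sqrt N\le\gamma$. Each value of $\tau=(\tau_1,\dots,\tau_m)$ therefore satisfies
$$\Pr(\tau)\le e^{-\Theta-\gamma Lt^\star}.\tag{B.2}$$

Now fix $u,u'$. Each actuator with $\tau_i=t<N$ has a separating progression in block $t$. By Step 1, we can select positions $(k,i)$ from the first halves of these progressions whose vectors $F^k\beta_i$ form a basis of $V_t/V_{t-1}$. Do so for every $t$.

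Given all the other gains, $D$ is uniform on a parallelepiped in a coset of $V$. The edges selected at stage $t$ are images under $F^{tL}$ of vectors from a finite list independent of $N$. The subspaces $V_t$ also come from a finite list, and at most $\nu$ stages contribute. On $V_t/V_{t-1}$, the determinant of $F$ has modulus $e^{-(\eta_{t-1}-\eta_t)}$. So the parallelepiped has volume at least
$$c\exp\Bigl(-L\sum_{t=0}^{N-1}t(\eta_{t-1}-\eta_t)\Bigr)=c\,e^{T\eta_{N-1}-\Theta}.\tag{B.3}$$

Since $V$ is invariant, each of its cosets meets $2Q$ in volume at most $Cr_N^{\dim V}e^{-T(h-\eta_{N-1})}$. Dividing by (B.3) and by $|Q|$ gives
$$\mathbb E[\kappa(D)\mid u,u']\le Cr_N^{\dim V-\nu}e^{\Theta}\le Ce^{\Theta+\gamma Lt^\star/2}.$$
The last inequality holds because either $V=\mathcal E$, or $t^\star=N$ and $r_N^{-\nu}=e^{\gamma LN/2}$.

By (B.2), each value of $\tau$ contributes at most $Ce^{-\gamma Lt^\star/2}$ to $\mathbb E\kappa(D)$. There are at most $(N+1)^m$ values, which proves the first bound in (B.1). Since $\kappa\ge0$, it also shows that pairs with $t^\star\ge N^{3/4}$ contribute at most $e^{-cN^{3/4}}$ to the second.

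If $t^\star<N^{3/4}$, then $V=\mathcal E$ and $\Theta\le LhN^{3/4}$. Repeat the selection with the second halves of the progressions. Given $u,u'$, the vector $D$ is then a sum of three independent terms. Two of them are uniform on parallelepipeds $\Pi_1,\Pi_2$ of bounded diameter and volume at least $ce^{-\Theta}$. Their sum has density
$$\frac{|\Pi_1\cap(y-\Pi_2)|}{|\Pi_1|\,|\Pi_2|},$$
whose Lipschitz constant is at most $e^{CN^{3/4}}$. The density of $D$ inherits this bound, so these pairs contribute at most $e^{CN^{3/4}}|z|$. This proves (B.1).

**Step 4: a region with few holes.** Partition $\mathcal E$ into cubes of side $a=8\xi_N$, and let $\bar f$ be the average of $f$ on each cube. By Jensen's inequality,
$$\|f-\bar f\|^2\le a^{-\nu}\int_{[-a,a]^\nu}\|f(\cdot+z)-f\|^2\,dz.$$
By (B.1) and Markov's inequality, except with probability $O(N^{-2})$,
$$\|f\|^2\le N^{m+2},\qquad\|f-\bar f\|^2\le e^{-cN^{3/4}}.$$
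Fix unreserved gains for which this holds.

The density $\bar f$ is supported in a ball of volume $v$ independent of $N$. Let $W$ be the union of the cubes on which $\bar f\ge1/(2v)$, and let $Z=W\cap\{f=0\}$. Since $W$ carries at least half of the mass, the Cauchy–Schwarz inequality gives the first of the bounds
$$|W|\ge\tfrac14N^{-m-2},\qquad|Z|\le4v^2\|f-\bar f\|^2\le Ce^{-cN^{3/4}}.\tag{B.4}$$

**Step 5: filling the holes.** For $0\le j\le J$, define
$$n_j(y)=\#\Bigl\{\omega\in\{0,1\}^j:y-\sum_{l=1}^{j}\omega_lz_l\in Z\Bigr\},\qquad\psi_j=e^{n_j}-1,\qquad\Psi_j=\int\psi_j .$$
Then $\Psi_0=(e-1)|Z|$. Since $n_j(y)=n_{j-1}(y)+n_{j-1}(y-z_j)$,
$$\Psi_j=2\Psi_{j-1}+\int\psi_{j-1}(y)\,\psi_{j-1}(y-z_j)\,dy.$$
Given $z_1,\dots,z_{j-1}$, the integral has mean at most $e^{C\sqrt N}\Psi_{j-1}^2$. So $\Psi_j>3\Psi_{j-1}$ has conditional probability at most $e^{C\sqrt N}\Psi_{j-1}$. Summing over the first $j$ at which this happens gives a probability of at most $J3^Je^{C\sqrt N}\Psi_0$, which is $O(N^{-2})$ by (B.4).

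Outside this event, $\Psi_J\le3^J\Psi_0\le1$. Since $|Q|\ge e^{-CN}$,
$$|\{n_J\ge N^2\}|\le(e^{N^2}-1)^{-1}<|Q|.\tag{B.5}$$

Shrink each cube of $W$ about its centre by a factor of four, and call the result $W'$. The $2^J$ sets $W'+z_\omega$ lie in a fixed ball. By (B.4), some point $y^\circ$ belongs to at least $c2^JN^{-m-2}\ge N^2$ of them.

Let $|y-y^\circ|\le\xi_N$. By (B.5), there is $y'\in y+Q$ with $n_J(y')<N^2$. Since $Q\subseteq\xi_N\mathbb B$, we have $|y'-y^\circ|\le2\xi_N$. So $y'-z_\omega\in W$ for at least $N^2$ choices of $\omega$, and for one of them $y'-z_\omega\notin Z$. Then $f(y'-z_\omega)>0$, and hence
$$y\in S^\circ(u)+z_\omega+2Q$$
for some $u$. This is (6) with $y^\star=y^\circ+z_0$. ∎

## Appendix C. Proof of Theorem 1

**Part (i).** Put $Y=X\ominus\delta\mathbb B$, and take a code for $Y\oplus\frac\delta2\mathbb B$ from Proposition 1. Let $\varepsilon$ be so small that detuning contributes at most $\delta/8$ to the last term in Lemma 2.

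Divide time into consecutive segments of $N_1,N_2,\dots$ blocks. Suppose first that (6) holds on segment $j$, with centre $y_j^\star$, and that $4r_{N_j}\le\xi_{N_{j+1}}$, for every $j$. The centres are bounded, so the recursion
$$c_j=y_j^\star+F^{N_jL}c_{j+1}$$
has a bounded solution. By (5) and (6), codewords steer every point of $c_j+\xi_{N_j}\mathbb B$ into $c_{j+1}+\frac12\xi_{N_{j+1}}\mathbb B$. Thus, for an open set of $y_0$, some infinite concatenation of codewords keeps $y_k$ bounded. The same is true if the suppositions hold only for $j\ge j_0$: use fixed codewords before segment $j_0$, and take the preimage of its ball.

Extend each of these inputs into the past by one fixed concatenation. By (2), $(1-\pi)\chi_0(u)$ depends only on that past. Let $(1-\pi)x_0$ be within $\delta/4$ of it. Lemma 2 with $k_1\to\infty$ gives $|x_k-\chi_k(u)|\le3\delta/8$. Therefore $x_k\in Y\oplus\delta\mathbb B\subseteq X$ for all $k$, and $C_\infty$ has non-empty interior.

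For independent gains, take $N_j=j$. Then $4r_j\le\xi_{j+1}$ for large $j$. By Proposition 2 and the Borel–Cantelli lemma, (6) almost surely holds on all but finitely many segments.

For gains of large period $P$, divide the first $P$ blocks into $2L$ segments of $\lfloor P/2L\rfloor$ or $\lceil P/2L\rceil$ blocks, and repeat this division. Each segment has at most $P$ steps, so the gains within it are independent. All $2L$ segments satisfy (6), except with probability $O(P^{-2})$, and the inequalities between the radii hold.

In the periodic case the segments have bounded length, and each ends in a ball of half the required radius. A sufficiently small disturbance therefore keeps $y_k$ in the required balls. It also adds at most $\delta/8$ to the bound on $|x_k-\chi_k(u)|$, so the state remains in $X$.

**Part (ii).** Take $K,\varepsilon_0$ from Lemma A.1 for $X$ and $\delta$. Suppose that, for some $\varepsilon_0$-detuning, $|C_T|\ge e^{-o(T)}$ along a subsequence. Draw $x_0$ uniformly from $C_T$, and let $u$ be the lexicographically first input that keeps it in $X$ for $T$ steps.

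Fix an integer $\ell\ge2$, and consider the times $\lfloor T/\ell^j\rfloor$ for $1\le j\le|\Sigma|^{2K}+1$. The windows of length $2K$ centred at two of these times show the same pattern. So there are two such times $s<t$, and a pattern, such that both windows show it with probability at least some $c>0$ independent of $T$. Note that $t\ge\ell s$, and that $(t-s)/T$ is bounded away from zero.

Let $p$ be the law of $w=u_{[s,t)}$ conditioned on this event. By Lemma A.1, its support is a code for $X\oplus\delta\mathbb B$. By Lemma 3, summed over the inputs before time $s$, each value of $w_I$ has probability at most
$$\frac{C\,|\Sigma|^se^{-th_I}}{c\,|C_T|}.$$

Concatenate independent words with law $p$, and shift by a uniformly random phase. This gives an ergodic stationary law $\mu$ on $\Omega(X\oplus\delta\mathbb B)$. Its rate $H_I(\mu)$ is the entropy of $w_I$ divided by $t-s$. Hence, for every $I$,
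$$H_I(\mu)\ge\frac{th_I-s\log|\Sigma|-o(T)}{t-s}\ge h_I-\frac{\log|\Sigma|}{\ell-1}-o(1).$$
Letting $T\to\infty$ and then $\ell\to\infty$ gives $\Delta(X\oplus\delta\mathbb B)\ge0$, a contradiction. ∎

## Appendix D. Proofs of the corollaries

**Corollary 1.** If $s>s^\star$, there is $s'<s$ with $\Delta(s'X)>0$. Since $s'X\subseteq sX\ominus\delta\mathbb B$ for some $\delta>0$, Theorem 1(i) applies.

If $s<s^\star$, choose $s<s_1<s_2<s_3<s^\star$. Truncate the series (2), and let $\Omega'$ consist of the sequences whose truncated sums all lie in $s_2X$. This is a shift of finite type, and for a long enough truncation
$$\Omega(s_1X)\subseteq\Omega'\subseteq\Omega(s_3X).$$
Its margin is at most $\Delta(s_3X)\le0$, and is non-zero because $A$ is not exceptional. So $\Delta(s_1X)<0$, and Theorem 1(ii) applies to $sX$.

The values of $t$ at which $tA$ has an eigenvalue on the unit circle divide $(0,\infty)$ into finitely many intervals. On each, $\mathcal E$ and the $R_i$ are fixed, and every positive $h_I$ increases at least as fast as $\log t$. The margin of a given non-empty shift therefore vanishes at most once per interval. There are only countably many shifts of finite type. ∎

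**Corollary 2.** For small $\delta$, every sequence is safe for $X\ominus\delta\mathbb B$. We always have $H_I\le|I|\log q$, and independent uniform levels give equality for all $I$. Both margins in Theorem 1 therefore equal $\min_{h_I>0}(|I|\log q-h_I)$, which has the sign of $q-\Lambda$. ∎

**Corollary 3.** Put $q=\lceil\Lambda\rceil$. If $\alpha<1/q$, choose $q$ levels so small that every $\chi_0(u)$ lies in $\frac12X$, and apply Corollary 2.

If $\alpha\ge1/q$, every interval $[v-\alpha,v+\alpha]\subseteq[-1,1]$ contains one of the points $-1+2j/q$ with $1\le j\le q-1$. The attacker can confine every received value to these points. The actuators in $I$ can then produce at most $(q-1)^{|I|T}$ input sequences of length $T$. By Lemma 3, the defendable states lie in a set of volume at most $C(q-1)^{|I|T}e^{-Th_I}$. For the set $I$ that attains $\Lambda>q-1$, this tends to zero. ∎

## References

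Colonius, F. and Kawan, C. (2009). Invariance entropy for control systems. *SIAM J. Control Optim.*, 48, 1701–1721.

Dekking, M., Simon, K., Székely, B. and Szekeres, N. (2023). The interior of randomly perturbed self-similar sets on the line. arXiv:2305.00246.

Erdős, P. and Rényi, A. (1965). Probabilistic methods in group theory. *J. Analyse Math.*, 14, 127–138.

Feng, D.-J. and Feng, Z. (2022). Typical self-affine sets with non-empty interior. arXiv:2209.09126.

Hare, K.G. and Sidorov, N. (2015). Multidimensional self-affine sets: non-empty interior and the set of uniqueness. arXiv:1506.08714.

Katok, A. (1980). Lyapunov exponents, entropy and periodic orbits for diffeomorphisms. *Publ. Math. IHÉS*, 51, 137–173.

Matveev, A.S. and Savkin, A.V. (2009). *Estimation and Control over Communication Networks*. Birkhäuser.

Moreira, C.G. and Yoccoz, J.-C. (2001). Stable intersections of regular Cantor sets with large Hausdorff dimensions. *Ann. of Math.*, 154, 45–96.

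Nair, G.N., Fagnani, F., Zampieri, S. and Evans, R.J. (2007). Feedback control under data rate constraints: an overview. *Proc. IEEE*, 95, 108–137.

Peres, Y., Simon, K. and Solomyak, B. (2006). Absolute continuity for random iterated function systems with overlaps. *J. London Math. Soc.*, 74, 739–756.

Szemerédi, E. (1975). On sets of integers containing no $k$ elements in arithmetic progression. *Acta Arith.*, 27, 199–245.

Takahashi, Y. (2017). Sums of two homogeneous Cantor sets. arXiv:1710.10066.

Trodden, P.A., Maestre, J.M. and Ishii, H. (2019). Actuation attacks on constrained linear systems: a set-theoretic analysis. arXiv:1911.06736.

Trodden, P.A., Maestre, J.M. and Ishii, H. (2025). On the limits of robust control under adversarial disturbances. arXiv:2507.03630.

Walters, P. (1982). *An Introduction to Ergodic Theory*. Springer.
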